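# Sign Herdability Under Time-Varying Weights Is Undecidable, Even With One Negative Edge

Claude

*Autonomous unpublished manuscript*

**Abstract.** A signed graph is sign herdable if every linear system with that sign pattern can be steered into the positive orthant. Ruf, Egerstedt and Shamma gave graphical conditions for this property when the edge weights are constant. We ask how far such conditions can be extended when the weights vary in time, keeping their signs and staying bounded away from zero and infinity. Without negative edges, input connectability remains necessary and sufficient. With one negative edge and an unrestricted number of inputs, the property is undecidable, and is in fact $\Pi^0_2$-complete. This holds on acyclic, structurally balanced graphs that pass the known walk test for constant weights. Among those graphs of this kind that can always be herded, the worst-case herding time outgrows every computable function of the number of nodes, even if all weight magnitudes stay within one percent of 1.

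## I. Introduction

Many control tasks only require each state to exceed a threshold, which is much less than controllability provides. Herdability, introduced in [1], [2], formalizes this goal. In its social and biological applications the sign of an interaction is often known while its strength is not. For this reason [2] studies *sign herdability*, meaning herdability for all constant weights with a given sign pattern. That paper characterizes the property for positive systems and gives sufficient conditions based on the signs of walks. It also suggests structural balance and accessibility as a basis for further conditions.

A strength that is unknown is seldom known to be constant. This paper therefore considers

$$\dot x=A(t)x+B(t)u,\qquad t\ge0, \tag{1}$$

where the sign pattern of $(A,B)$ is fixed and the nonzero magnitudes vary between positive bounds. We call the pattern *robustly sign herdable* if every such system can be herded in finite time.

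Earlier work falls into two groups. The first concerns controllability. The zero patterns that guarantee controllability under time-varying weights were characterized by Reissig, Hartung and Svaricek [3], so time variation alone does not rule out a graphical theory. For sign patterns, the computational obstacle noted in [2] is the NP-hardness result of [4].

The second group concerns herdability. Conditions based on graph partitions and special topologies appear in [5], [6], and the existence of a herdable choice of weights is studied in [7]. The closest works treat switching networks [8] and temporal networks [9], [10], whose weights are piecewise constant. Under such weights a sign herdable graph can be herded during the first interval of constancy. Continuous drift turns out to be very different.

The results below hold on a class $\mathfrak G$ of acyclic, structurally balanced, input connectable graphs. Each has exactly one negative edge and is certified sign herdable by the walk test of [2]. The number of inputs is not bounded.

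- Robust sign herdability is undecidable on $\mathfrak G$, even if the weights are restricted to trigonometric polynomials (Theorem 3).
- For measurable weights it is $\Pi^0_2$-complete (Theorem 4). Hence no effective list of sufficient conditions is complete, and neither is any effective list of obstructions.
- For each fixed $\varepsilon>0$, the worst-case time needed to herd a robustly sign herdable graph in $\mathfrak G$, with magnitudes within a factor $1+\varepsilon$ of 1, outgrows every computable function of its size (Theorem 5). With constant weights these graphs can be herded arbitrarily fast.

The main new step is a sign pattern under which any weights that prevent herding must encode a solution of a prescribed system of polynomial differential equations. Several other ingredients are classical. Arithmetic by collinearity is due to von Staudt, and doubling nodes to remove signs is standard [11]. Reductions from Diophantine to differential equations go back to Adler [12]; see also [13], and [14] for difference equations. Simulating iteration by alternating phases follows Branicky [15]. The use of Hooper's theorem with tapes encoded as reals follows [16].

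Section II gives the definitions and the positive results. Section III constructs the graphs. Section IV proves the lower bounds, and Section V concludes.

### A. Notation

A graph $G$ has state nodes, input nodes and signed edges, each ending at a state node. A vector is positive if all its entries are. As in [2], $\mathcal P_d^j$ and $\mathcal N_d^j$ are the sets of nodes reached from input $j$ by a positive and by a negative walk of length $d$. A graph is *input connectable* if every state node is reachable from an input. It is *structurally balanced* if all cycles of the underlying undirected graph are positive.

A set is in $\Pi^0_2$ if it can be defined by $\forall a\,\exists b$ followed by a decidable predicate. Completeness refers to computable many-one reductions.

## II. Herdability Under Time-Varying Weights

**Definition 1.** For $K\ge1$, a *$K$-weighting* $w$ assigns a measurable function $w_e:[0,\infty)\to[1/K,K]$ to each edge. The edge $e=(v,v')$ gives the entry $\operatorname{sgn}(e)w_e(t)$ in row $v'$ and column $v$ of $A(t)$ or $B(t)$. A *weighting* is a $K$-weighting for some $K$.

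**Definition 2.** A weighting is *herdable* if for every $x(0)$ and $h\ge0$ there are a time $s$ and an integrable input such that $x_v(s)\ge h$ for all $v$. A graph is *robustly sign herdable* if all its weightings are herdable.

For constant weightings these are the definitions of complete herdability and complete sign herdability in [2]. Let $\mathcal R(s)$ be the subspace reachable at time $s$ from $x(0)=0$. Define the *herding times*

$$\tau(w)=\inf\{s:\mathcal R(s)\text{ contains a positive vector}\},\qquad T(G,K)=\sup_w\tau(w),$$

where $\inf\emptyset=\infty$ and the supremum is over $K$-weightings.

**Lemma 1.** A weighting is herdable if and only if $\tau(w)<\infty$. The space $\mathcal R(s)$ contains no positive vector if and only if some solution of $\dot y=-A^Ty$ satisfies $B^Ty=0$ almost everywhere on $[0,s]$, with $y(s)\ge0$ and $y(s)\neq0$.

*Proof.* A large multiple of a positive vector in $\mathcal R(s)$ dominates any free response and threshold. For the converse, take $x(0)=0$ and $h=1$.

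When $x(0)=0$ we have $y(s)^Tx(s)=\int_0^s y^TBu\,dt$. Thus $y(s)\perp\mathcal R(s)$ exactly when $B^Ty=0$ almost everywhere on $[0,s]$. By Gordan's alternative, a subspace contains no positive vector exactly when it is orthogonal to a nonzero nonnegative vector. ∎

The criterion of [2, Theorem 8] survives time variation when all edges are positive.

**Proposition 1.** A graph without negative edges is robustly sign herdable if and only if it is input connectable. In that case $\tau(w)=0$ for every weighting.

*Proof.* Start from $x(0)=0$. Nodes unreachable from the inputs remain at zero. If all inputs equal 1, the state stays nonnegative. Induction on the distance from the inputs then shows that every reachable node is positive at every positive time. ∎

The next lemma is the upper bound that Section IV will match.

**Lemma 2.** The pairs $(G,K)$, with $K$ rational, for which all $K$-weightings are herdable form a recursively enumerable set. For these pairs $T(G,K)<\infty$.

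*Proof.* Identify a weighting with its primitives $W_e(t)=\int_0^tw_e$. By the Arzelà–Ascoli theorem, the $K$-weightings form a compact set under locally uniform convergence of primitives.

Fix a rational time $s$ and a step input $u$ with rational data. The responses from zero under two $K$-weightings satisfy

$$x(t)-\tilde x(t)=\int_0^t\tilde A(x-\tilde x)+\int_0^t(A-\tilde A)x+\int_0^t(B-\tilde B)u .$$

Integrating the last two terms by parts and applying Gronwall's inequality gives

$$\|x(s)-\tilde x(s)\|\le\Lambda\max_e\sup_{t\le s}|W_e(t)-\tilde W_e(t)|, \tag{2}$$

with $\Lambda$ computable from $G,K,s,u$. So the weightings for which $x(s)$ is positive form an open set.

By continuity in $s$ and density of step inputs, the union of these open sets is the set of herdable $K$-weightings. By compactness, all $K$-weightings are herdable exactly when some finite list $(s_i,u_i)$ satisfies

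$$\min_w\max_i\min_v x_v(s_i;u_i,w)>0. \tag{3}$$

In that case $T(G,K)\le\max_i s_i$.

Averaging weights over a fine grid and rounding gives a finite, arbitrarily fine net of rational step weightings on $[0,\max_i s_i]$. Their responses are computable. By (2), the left side of (3) is therefore computable to any precision, and one can search for a list that satisfies (3). ∎

### A. Relation to the Walk Test

Call a node *directly certified* if, for some $j$ and $d$, it belongs to one of $\mathcal P_d^j,\mathcal N_d^j$ and the other set is empty. A graph *passes the walk test* if every state node, for some $j$ and $d$, belongs to exactly one of these sets, and all nodes in the other set are directly certified. By [2, Lemma 5 and Theorem 10], such a graph is herdable for all constant weights.

**Definition 3.** The class $\mathfrak G$ consists of the acyclic, input connectable, structurally balanced graphs that have exactly one negative edge and pass the walk test.

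## III. Representing Differential Equations via Graphs

**Definition 4.** A *differential system* $\Sigma$ is a finite set of equations $F=0$ or $\dot\xi=F$, where $\xi$ is an unknown and $F$ is an integer polynomial in the unknowns. A real solution on an interval has *size at most $R$*, where $R\ge1$, if all its components are $R$-Lipschitz and at most $R$ in absolute value. It is *bounded* if this holds for some $R$.

Let $\mathcal X$ consist of the unknowns and the constants $0,1$. The system is in *normal form* if each equation has one of the shapes

$$\eta=\alpha\xi+\beta(1-\xi), \tag{A}$$

$$\dot\xi=\eta, \tag{D}$$

where $\xi$ is an unknown and $\alpha,\beta,\eta\in\mathcal X$.

**Lemma 3.** Every differential system can be effectively put in normal form by adding unknowns, each forced to equal a rational polynomial in the original ones.

*Proof.* Replace $\dot\xi=F$ by $\dot\xi=\eta$ and $\eta=F$. Write each polynomial equation as an equality of two sums of monomials, and name all partial products and sums. A product is (A) with $\beta=0$. The equation $\nu=0\cdot\nu+1\cdot(1-\nu)$ forces $\nu=1/2$. The pair $\zeta=\alpha\nu+\beta(1-\nu)$, $\zeta=\gamma\nu$ then expresses $\gamma=\alpha+\beta$. Equality is the case $\beta=0$. ∎

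This conversion changes sizes by a computable amount and preserves trigonometric polynomial solutions. We apply it without further mention.

### A. The Graph

Let $\Sigma$ be in normal form and let $M\ge1$ be an integer. The graph $G(\Sigma,M)$ is built from the *symbols*

$$c_0,\dots,c_5,\qquad g_1,g_2,\qquad P_{\xi\eta}\quad(\xi,\eta\in\mathcal X).$$

The $P_{\xi\eta}$ are called *points*. The *jets* are $P_{10}$ and the points $P_{\xi\eta}$ for which $\dot\xi=\eta$ is an equation of $\Sigma$.

Each symbol $\sigma$ has a *cluster* of state nodes $[\sigma]=\{\sigma_i^+,\sigma_i^-:1\le i\le M\}$, except that $c_0$ and $c_1$ have only $i=1$. Write $\sigma^\pm=\sigma_1^\pm$. The edges between states are as follows.

- **(E1)** For $1\le j\le5$, each node of $[c_j]$ with superscript $\pm$ has an edge to $c_{j-1}^\pm$.
- **(E2)** For each point $P$, each node $P_i^\pm$ has edges to $c_1^\pm$ and to all of $[c_3]\cup[c_5]$. Unless $P$ is a jet, it also has edges to all of $[c_4]$.
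- **(E3)** Each node of $[g_1]\cup[g_2]$ has edges to all of $[c_3]\cup[c_5]$.

For each set listed below there is one input, with an edge to every member of the set.

- **(I1)** $\{\sigma_i^+,\sigma_k^-\}$, for all $\sigma\ne c_0$ and all $i,k$.
- **(I2)** $\{P_{00}^+,c_2^-\}$ and $\{P_{11}^+,c_2^-,c_4^-,c_5^-\}$, and also $\{P^+,c_2^-\}\cup[c_4]\cup[c_5]$ for every other point $P$.
- **(I3)** $\{\sigma^+\}\cup[\sigma']\cup[\sigma'']$, for each of the following triples $(\sigma;\sigma',\sigma'')$:
  - (a) $(P_{\xi\xi};P_{11},P_{00})$ for each unknown $\xi$;
  - (b) $(P_{\xi\eta};P_{\xi\xi},c_5)$ and $(P_{\xi\eta};P_{\eta\eta},c_4)$ for distinct $\xi,\eta\in\mathcal X$;
  - (c) $(P_{\xi\eta};P_{1\alpha},P_{0\beta})$ for each equation (A);
  - (d) $(c_5;g_1,g_2)$.

The edge $c_1^-\to c_0^-$ is negative. All other edges are positive.

The chain $c_0,\dots,c_5$ will supply a moving coordinate frame in which each point has a position in the plane. The triples (a)–(c) impose arithmetic on these positions, and the edges missing at jets impose derivatives. The symbols $g_1,g_2$ serve only to make the graph pass the walk test.

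**Lemma 4.** $G(\Sigma,M)\in\mathfrak G$.

*Proof.* The graph is acyclic and input connectable by construction. The negative edge is the only edge incident to $c_0^-$. Hence the graph is structurally balanced, and a walk is negative exactly when it ends at $c_0^-$.

The inputs (I1), with $d=1$, directly certify all nodes outside $[c_0]$. Now consider the input of triple (d). Its walk whose first state is $c_5^+$ reaches $c_0^+$ with length 6. All its other walks to $[c_0]$ have length 5 or 7. So $c_0^+$ is directly certified. The remaining node $c_0^-$ is reached only by negative walks, so the graph passes the test. ∎

For the next two proofs, reverse the sign of the coordinate at $c_0^-$. All edges become positive, and the conditions of Lemma 1 read

$$-\dot y_v=\sum_{v\to v'}w_{vv'}y_{v'}\quad\text{for each state node }v, \tag{4}$$

$$\sum_{j\to v}w_{jv}y_v=0\quad\text{for each input }j, \tag{5}$$

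$$y(s)\ne0,\qquad y_{c_0^-}(s)\le0,\qquad y_v(s)\ge0\ \text{ for }v\ne c_0^-. \tag{6}$$

### B. From Solutions to Weights

**Theorem 1.** Suppose $\Sigma$ has a solution of size at most $R$ on $I=[0,N]$ or $I=[0,\infty)$. Then $G(\Sigma,M)$ has a weighting with values in $[1,1+2R/M]$ and $\tau(w)\ge\sup I$. If $I=[0,\infty)$ and the solution consists of trigonometric polynomials, so does the weighting.

*Proof.* Fix $s\in I$ and assign functions of $t\in I$ to the symbols:

$$\begin{aligned}
\varphi_{c_j}&=\varphi_j=(s-t)^j/j!,&
\varphi_{P_{\xi\eta}}&=\varphi_2+\xi\varphi_4+\eta\varphi_5,\\
\varphi_{g_1}&=\varphi_4\cos t-\varphi_5\sin t,&
\varphi_{g_2}&=\varphi_4\sin t+\varphi_5\cos t.
\end{aligned}$$

Set $y_{\sigma_i^\pm}=\pm\varphi_\sigma$. At $t=s$ this vector is $\pm1$ at $c_0^\pm$ and zero elsewhere, so (6) holds. We choose weights, independent of $s$, that give (4) and (5).

Where the construction joins a node to an entire cluster $[\sigma]$, those edges can contribute any multiple $\gamma(t)\varphi_\sigma$ with $|\gamma|\le2R$. To obtain it, give the edges into the nodes $\sigma_i^\pm$ the weights

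$$1+\frac{2R\pm\gamma(t)}{2M}. \tag{7}$$

Give all other edges weight 1.

The multiples needed for (4) are read from $\dot\varphi_0=0$, from $-\dot\varphi_j=\varphi_{j-1}$ for $j\ge1$, and from

$$\begin{aligned}
-\dot\varphi_{P_{\xi\eta}}&=\varphi_1+\xi\varphi_3+(\eta-\dot\xi)\varphi_4-\dot\eta\varphi_5,\\
-\dot\varphi_{g_1}&=(\varphi_3+\varphi_5)\cos t,\qquad
-\dot\varphi_{g_2}=(\varphi_3+\varphi_5)\sin t.
\end{aligned}$$

The coefficient of $\varphi_4$ vanishes for jets, as (E2) requires. Nodes with superscript $-$ use the opposite multiples.

Equation (5) holds for (I1) directly, and for (I2) by the definition of $\varphi_P$. For (I3), use

$$\begin{aligned}
\varphi_{P_{\xi\xi}}&=\xi\varphi_{P_{11}}+(1-\xi)\varphi_{P_{00}},\\
\varphi_{P_{\xi\eta}}&=\varphi_{P_{\xi\xi}}+(\eta-\xi)\varphi_5=\varphi_{P_{\eta\eta}}+(\xi-\eta)\varphi_4,\\
\varphi_{P_{\xi\eta}}&=\xi\varphi_{P_{1\alpha}}+(1-\xi)\varphi_{P_{0\beta}}\quad\text{for an equation (A)},\\
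\varphi_5&=-\varphi_{g_1}\sin t+\varphi_{g_2}\cos t.
\end{aligned}$$

Every coefficient is at most $2R$ in absolute value and is independent of $s$. Extend the weights by 1 outside $I$. By Lemma 1, $\mathcal R(s)$ contains no positive vector for any $s\in I$. The last assertion follows from (7). ∎

As an example, let $\Sigma$ be empty and $M=1$. The graph has 24 state nodes and is herdable for all constant weights. Under the periodic weights above, every trajectory from the origin satisfies $x_{c_0^+}+x_{c_0^-}=0$ in the original coordinates. So the walk test is not valid for time-varying weights.

### C. From Weights to Solutions

The converse must account for every weighting, including discontinuous ones.

**Theorem 2.** If $G(\Sigma,M)$ is not robustly sign herdable, then $\Sigma$ has a bounded solution on $[0,\infty)$.

*Proof.* Fix a $K$-weighting that is not herdable. Let $L_s$ be the space of solutions of (4) on $[0,\infty)$ that satisfy (5) almost everywhere on $[0,s]$. These finite-dimensional spaces decrease with $s$, so they equal a fixed space $L$ for all $s\ge t_0$, for some $t_0>0$. By Lemma 1, for each $s\ge t_0$ some $y^s\in L$ satisfies (6).

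Let $Y_v(t)\in L^*$ be the functional $y\mapsto y_v(t)$. The curves $Y_v$ are locally Lipschitz and satisfy (4) and (5) almost everywhere on $[0,\infty)$. Write $Y_\sigma=Y_{\sigma^+}$ and $Y_j=Y_{c_j^+}$.

*Step 1: clusters.* For $\sigma\ne c_0$, the inputs (I1) give

$$Y_{\sigma_k^-}(t)=-\lambda Y_{\sigma_i^+}(t)\quad\text{for some }\lambda\in[K^{-2},K^2]. \tag{8}$$

This holds almost everywhere, and hence everywhere, because it is a closed condition. It follows that $Y_{\sigma_i^\pm}(t)$ is $\pm Y_\sigma(t)$ times a factor in $[K^{-4},K^4]$.

By (6) and (8), $y^s(s)$ vanishes outside $[c_0]$. The entries of $y^s$ at $c_0^\pm$ are constants $\kappa^\pm$, not both zero, and

$$y^s_{c_1^\pm}(t)=\kappa^\pm\int_t^s w_{c_1^\pm c_0^\pm}.$$

By (8) these two functions vanish together. So $\kappa^+\neq0$, and we scale $y^s$ to make $\kappa^+=1$.

*Step 2: the frame.* Let $a_j$ be the weight of $c_j^+\to c_{j-1}^+$, so that $\dot Y_j=-a_jY_{j-1}$. Integrating backward from $s$ gives, for $t_0\le t<s$,

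$$K^{-j}\frac{(s-t)^j}{j!}\le Y_j(t)(y^s)\le K^j\frac{(s-t)^j}{j!}.$$

Suppose $\sum_j\gamma_jY_j(t)=0$, and let $k$ be least with $\gamma_k\neq0$. Evaluating at $y^s$, dividing by $(s-t)^k$ and letting $s\downarrow t$ gives a contradiction. Thus $Y_0(t),\dots,Y_5(t)$ are linearly independent for every $t\ge t_0$. From now on we consider only such $t$.

*Step 3: positions.* For each point $P$, the input (I2) and Step 1 give

$$Y_P=z_2Y_2+z_4Y_4+z_5Y_5 \tag{9}$$

almost everywhere, with uniformly bounded coefficients and $z_2\ge K^{-4}$. For $P_{00}$ we have $z_4=z_5=0$. For $P_{11}$ we have $z_4,z_5\ge K^{-4}$. Since the frame is independent and all the curves are locally Lipschitz, these statements hold for every $t$, and the coefficients are locally Lipschitz. Differentiating (9) gives

$$\dot Y_P=-a_2z_2Y_1+\dot z_2Y_2-a_4z_4Y_3+(\dot z_4-a_5z_5)Y_4+\dot z_5Y_5 .$$

On the other hand, (4), (E2) and Step 1 express $\dot Y_P$ as a combination of $Y_1,Y_3,Y_4,Y_5$ with uniformly bounded coefficients. If $P$ is a jet, $Y_4$ does not occur.

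Comparing coefficients shows that $z_2$ is constant and that $\dot z_4,\dot z_5$ are bounded. So the *position* $(p,q)=(z_4/z_2,z_5/z_2)$ of $P$ is bounded and Lipschitz. For a jet it satisfies

$$\dot p=a_5q. \tag{10}$$

*Step 4: the equations.* The position of $P_{00}$ is $(0,0)$. The position $(p_1,q_1)$ of $P_{11}$ has both entries between positive constants. For $\xi\in\mathcal X$, define $\xi(t)$ to be the first coordinate of $P_{\xi\xi}$ divided by $p_1$. These functions are bounded and Lipschitz, and the constants $0,1$ receive their usual values.

Each triple in (I3) gives $Y_\sigma\in\operatorname{span}(Y_{\sigma'},Y_{\sigma''})$ almost everywhere. If all three symbols are points, comparison of the $Y_2$ coefficients shows that the first position is an affine combination of the other two. If $\sigma''=c_5$, the two points have the same first coordinate. If $\sigma''=c_4$, they have the same second coordinate.

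By (a) and (b), the position of $P_{\xi\eta}$ is therefore $(p_1\xi,q_1\eta)$. For an equation (A), triple (c) gives

$$(p_1\xi,q_1\eta)=\mu\,(p_1,q_1\alpha)+(1-\mu)(0,q_1\beta)$$

for some $\mu$. This forces $\mu=\xi$, so (A) holds. By continuity these identities hold at all times.

Applying (10) to $P_{10}$ shows that $p_1$ is constant. Applying it to the other jets gives

$$\dot\xi=\rho\,\eta,\qquad \rho=a_5q_1/p_1,$$

for every equation (D). The function $\rho$ is common to all these equations and lies between positive constants. The new time $\theta=\int_{t_0}^t\rho$ is thus a bi-Lipschitz map of $[t_0,\infty)$ onto $[0,\infty)$. As functions of $\theta$, the unknowns form a bounded solution of $\Sigma$. ∎

## IV. Lower Bounds for Robust Sign Herdability

By Theorems 1 and 2, $G(\Sigma,M)$ is robustly sign herdable exactly when $\Sigma$ has no bounded solution on $[0,\infty)$. This section applies that equivalence.

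We use the Davis–Putnam–Robinson–Matiyasevich (DPRM) theorem [17]: every recursively enumerable set of integer tuples is a projection of the set of integer zeros of an integer polynomial. In particular, it is undecidable whether an integer polynomial has an integer zero.

### A. Periodic Weights

**Theorem 3.** From an integer polynomial $Q$ one can compute a graph in $\mathfrak G$ with the following properties. If $Q$ has no integer zero, the graph is robustly sign herdable. Otherwise some weighting by trigonometric polynomials is not herdable.

*Proof.* Let $\Sigma$ contain

$$\dot S=C,\qquad\dot C=-S,\qquad S^2+C^2=1, \tag{11}$$

the equation $Q(z)=0$, and, for each variable $z_i$, the equations $\dot z_i=0$ and

$$\dot S_i=z_iC_i,\quad\dot C_i=-z_iS_i,\quad S_i^2+C_i^2=1,\quad S_i=U_iS. \tag{12}$$

In a solution, $S_i=\sin(z_it+\theta_i)$ vanishes at two consecutive zeros of $S$. These are $\pi$ apart, so $z_i$ is an integer.

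Conversely, an integer zero of $Q$ gives the solution $S=\sin t$, $C=\cos t$, $S_i=\sin z_it$, $C_i=\cos z_it$ and $U_i=\sin(z_it)/\sin t$. All of these are trigonometric polynomials. The graph $G(\Sigma,1)$ therefore has the stated properties. ∎

So herdability for all weightings in a class is undecidable on $\mathfrak G$ whenever the class contains the trigonometric polynomial weightings. Examples are the continuous, the analytic and the periodic weightings.

### B. The Exact Degree of Undecidability

Let $F(r,\tilde r)$ be an integer polynomial in two real vectors of equal length, with some coordinates designated as integer coordinates. An *orbit of length $N$* is a sequence $r^0,\dots,r^N$ that is integral in those coordinates and satisfies $F(r^k,r^{k+1})=0$ for $k<N$. We allow $N=\infty$.

**Lemma 5.** One can compute a differential system $\Sigma_F$ with the following properties.

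1. A bounded solution on $[0,\infty)$ yields an infinite orbit.
2. An orbit of length $N\ge1$ with entries bounded by an integer $D$ yields a solution on $[0,N]$, or on $[0,\infty)$ if $N=\infty$. Its size has a bound computable from $F$ and $D$ alone.

*Proof.* Take (11) and the equation $\Gamma_+^2-\Gamma_-^2=S^3$. Then $\Gamma_+\neq0$ when $S>0$, and $\Gamma_-\ne0$ when $S<0$.

Introduce vectors of unknowns $r,\tilde r,m$, and unknowns $S_i,C_i,U_i$ for each integer coordinate $i$. Name the derivatives of $r,\tilde r,m,S_i,C_i$ by further unknowns, so that they may occur in polynomial equations. Impose $\Gamma_-\dot m=0$. Also impose each of the following equations multiplied by $\Gamma_+$:

$$\dot r=0,\qquad\dot{\tilde r}=0,\qquad F(r,\tilde r)=0,\qquad 2m=(1+C)r+(1-C)\tilde r,$$

and (12) with $z_i=r_i$ for each integer coordinate.

For the first claim, discard an initial interval and shift time so that $S=\sin t$. On $J_k=[2k\pi,(2k+1)\pi]$ the vectors $r,\tilde r$ have constant values $r^k,\tilde r^k$, with $F(r^k,\tilde r^k)=0$. The designated coordinates of $r^k$ are integers, as in Theorem 3. On $J_k$ the vector $m$ moves from $r^k$ to $\tilde r^k$, and it is constant between $J_k$ and $J_{k+1}$. Hence $r^{k+1}=\tilde r^k$.

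For the second claim, put $S=\sin t$, $C=\cos t$ and $\Gamma_\pm=\max(\pm S,0)^{3/2}$. On $J_k$, for $k<N$, put $r=r^k$ and $\tilde r=r^{k+1}$. Define $m$ there by its equation, and $S_i,C_i,U_i$ as in Theorem 3. Keep $m$ constant in the gaps. Its derivative is then Lipschitz, since $\dot m=S(\tilde r-r)/2$ vanishes at the ends of $J_k$. Extend $r,\tilde r,S_i,C_i,U_i$ across the gaps by cubics matching values and first derivatives. This gives a solution on $[0,(2N-1)\pi]$, or on $[0,\infty)$ if $N=\infty$. All bounds are computable from $F$ and $D$. ∎

The orbits have no prescribed initial condition, so we need machines whose behavior is controlled from every configuration. These are provided by Hooper's theorem ([18]; see also [19]):

> From a Turing machine $e$ and an input $\iota\in\mathbb N$, one can compute a one-tape machine $H_{e,\iota}$ that has an infinite run from some configuration if and only if $e$ does not halt on $\iota$.

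A configuration here may have any state and any contents of the two-way infinite tape. We may assume that the head moves at every step.

**Lemma 6.** From $e$ one can compute a polynomial $F_e$, with an integer coordinate $\iota$ that is constant along orbits, such that:

1. An infinite orbit yields an infinite run of $H_{e,\iota}$.
2. A run of $H_{e,\iota}$ of length $N\le\infty$ yields an orbit of length $N$ with that value of $\iota$. Its entries have a bound computable from $e$ and $\iota$.

*Proof.* Code the states of $H_{e,\iota}$ by integers and its tape symbols by $0,2,\dots,b-2$, where $b$ is twice the number of symbols. Call $(e,\iota,b,q,a,\tilde q,\tilde a,d,\mu)$ *legal* if the following hold:

- $\iota\geq0$, the number $b$ is as just described, and $\tilde a$ is a symbol code;
- in state $q$ reading $a$, the machine writes $d$, enters $\tilde q$, and moves right ($\mu=1$) or left ($\mu=0$).

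Legality is decidable. By DPRM there is a fixed polynomial $Q$ such that a tuple is legal exactly when $Q(\text{tuple},z)=0$ for some integer vector $z$.

Let $r$ have integer coordinates $\iota,b,q,a,d,\mu,z$ and real coordinates $\ell,\rho,\omega_1,\omega_2$. Let $F_e$ be the sum of the squares of $\tilde\iota-\iota$, of $Q(e,\iota,b,q,a,\tilde q,\tilde a,d,\mu,z)$, and of

$$\begin{gathered}
\ell(1-\ell)-\omega_1^2,\qquad \rho(1-\rho)-\omega_2^2,\\
\mu(b\tilde\ell-d-\ell),\qquad \mu(b\rho-\tilde a-\tilde\rho),\\
(1-\mu)(b\tilde\rho-d-\rho),\qquad(1-\mu)(b\ell-\tilde a-\tilde\ell).
\end{gathered}$$

Given a run, let the base-$b$ digits of $\ell,\rho\in[0,1]$ be the symbols to the left and right of the head, read outward. For fixed $e,\iota$ there are finitely many legal tuples, and a witness $z$ for each can be found by search. Using these witnesses gives the second claim.

In an infinite orbit, $\iota$ and $b$ are constant and $\ell,\rho\in[0,1]$ throughout. Each step pushes $d$ onto one of these numbers and pops $\tilde a$ from the other. A real number has at most one representation $(d+\ell)/b$ with $d$ even and $\ell\in[0,1]$. So a pop undoes the latest push not yet undone, if there is one. A revisited cell thus shows the symbol last written there. The remaining pops are first visits to cells. Together with the initial $a$, they define an initial tape from which the machine runs forever. ∎

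**Theorem 4.** Robust sign herdability is $\Pi^0_2$-complete, and remains so on $\mathfrak G$.

*Proof.* The property says that for every integer $K\geq1$, the pair $(G,K)$ lies in the recursively enumerable set of Lemma 2. It is therefore in $\Pi^0_2$.

By Lemmas 5 and 6, $\Sigma_{F_e}$ has a bounded solution on $[0,\infty)$ exactly when some $H_{e,\iota}$ has an infinite run. So $G(\Sigma_{F_e},1)$ is robustly sign herdable exactly when $e$ halts on every input. The set of such $e$ is $\Pi^0_2$-complete [20]. ∎

**Corollary 1.** Within $\mathfrak G$, neither the robustly sign herdable graphs nor the remaining graphs are recursively enumerable. Thus neither set can be characterized by the existence of a finite, algorithmically checkable certificate.

### C. The Time Needed to Herd

Fix a rational $\varepsilon>0$. Let $T_\varepsilon(n)$ be the largest value of $T(G,1+\varepsilon)$ over the robustly sign herdable $G\in\mathfrak G$ with at most $n$ nodes, inputs included. Set it to zero if there is no such graph. The function $T_\varepsilon$ is nondecreasing, and it is finite by Lemma 2.

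**Theorem 5.** For every computable $f:\mathbb N\to\mathbb N$, we have $T_\varepsilon(n)>f(n)$ for all sufficiently large $n$. Moreover, it is undecidable whether all $(1+\varepsilon)$-weightings of a given $G\in\mathfrak G$ are herdable.

*Proof.* Let $\Sigma_e$ be the normal form of the system that Lemma 5 assigns to $F_e+\iota^2$. Lemmas 5 and 6 give a computable bound $R_e$ on the sizes of the solutions obtained from runs of $H_{e,0}$. Put

$$G_e=G(\Sigma_e,\lceil2R_e/\varepsilon\rceil).$$

If $e$ halts on input 0, then $G_e$ is robustly sign herdable by Theorem 2. If $H_{e,0}$ has a run of length $N\le\infty$, then $G_e$ has a $(1+\varepsilon)$-weighting with $\tau\ge N$ by Theorem 1. These two facts prove the undecidability claim.

Let $E_k$ be the finite set of two-symbol machines with at most $k$ states, with input 0 represented by the blank tape. Let $\mathrm{BB}(k)$ be their largest finite running time on that input. By Radó's theorem [21], $\mathrm{BB}$ eventually exceeds every computable function. Choose a strictly increasing computable $g$ such that $G_e$ has at most $g(k)$ nodes for all $e\in E_k$.

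For integers $k,t\geq0$, let $h(k,t)$ be the largest running time on input 0 among those $e\in E_k$ for which $H_{e,0}$ has no run of length $t+1$, or zero if there are none. This condition involves finitely many tape cells, so it is decidable. It also implies that $e$ halts. Hence $h$ is total and computable.

If $t\ge T_\varepsilon(g(k))$, the first paragraph shows that every halting $e\in E_k$ meets the condition. Therefore $h(k,t)=\mathrm{BB}(k)$ for such $t$.

Now suppose that $T_\varepsilon(n)\le f(n)$ for infinitely many $n$. We may take $f$ nondecreasing. For each large such $n$, choose $k$ with $g(k)\le n<g(k+1)$. Then $T_\varepsilon(g(k))\le f(g(k+1))$, so

$$\mathrm{BB}(k)=h\bigl(k,f(g(k+1))\bigr)$$

for infinitely many $k$. This contradicts Radó's theorem. ∎

## V. Conclusion

For constant weights, sign herdability is a first-order statement about real numbers and is decidable by Tarski's theorem. For weights that vary between positive bounds, a graphical characterization survives when there are no negative edges. One negative edge already rules out every effective characterization. Acyclicity, structural balance and the walk test together do not restore decidability. Nor do they give a computable bound on the herding time, however small the fixed range of drift.

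The graphs constructed here use a number of inputs that grows with the instance. Whether robust sign herdability is decidable for a single input, or for any fixed number of inputs, is not settled by these results.
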